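# Stationary Embeddings of Nearly Isotropic Gaussians Can Beat PCA by Any Margin in Codimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Vastola, Gershman and Rajan cast dimensionality reduction as a variational problem for a map $\mathbb R^d\to\mathbb R^D$. For a Gaussian prior and likelihood, they argue that its Euler–Lagrange equations have only linear solutions, the best of which is principal component analysis (PCA). We ask how much of this conclusion holds when only properly embedded solutions may compete. For $D\ge d+2$, even approximate optimality fails: for every $C$, there is an open set of covariances, as close to the identity as desired, on which a nonlinear solution beats PCA by more than $C$ nats. We build these solutions from equilibria of a planar chain of beads. For $D=d+1\ge3$ and graphs over the principal subspace, we find a sharp threshold. All such solutions are flat when the condition number is at most 2. Along a sequence of condition numbers decreasing to 2, convex solutions beat PCA by at least $\frac12\log(\pi/e)-o(1)$.

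## 1. Introduction

Gaussian data provide a natural test for a nonlinear dimensionality reduction method, since one expects the method to return PCA. Vastola et al. (2025) apply this test to their variational manifold embedding framework. They show that PCA is the best linear solution of its Euler–Lagrange (EL) equations, and argue that nonlinear solutions do not exist. The second step infers rapid growth of a function from a nonzero higher Hermite coefficient, which is not valid for infinite expansions. It therefore remains to decide whether PCA is the best solution, or at least nearly the best.

Two lines of work in geometry suggest different answers. The first concerns *rigidity*. For an isotropic Gaussian, the images of solutions are self-shrinkers of mean curvature flow. Proper self-shrinking curves parameterized by $\mathbb R$ are straight lines (Abresch and Langer, 1986). Entire self-shrinking graphs of codimension one are hyperplanes (Ecker and Huisken, 1989; Wang, 2011), and properly embedded self-shrinking planes in $\mathbb R^3$ are flat (Brendle, 2016). In these settings nothing beats PCA.

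The second concerns *broken symmetry*. Elongated ellipsoids contain nonplanar minimal spheres (Haslhofer and Ketover, 2017), including spheres that approach a multiple cover of an equator (Bettiol and Piccione, 2021). On a nearly round ellipsoid with distinct axes, any closed geodesic other than a principal ellipse is very long (Morse, 1934). These are the closest precedents we know for our examples, although they concern compact submanifolds of different spaces.

Here we show that arbitrarily weak anisotropy can produce properly embedded solutions that beat PCA by an arbitrarily large margin, provided that $D\ge d+2$. We also extend the Ecker–Huisken–Wang theorem, for solutions that are graphs over the principal hyperplane, from condition number 1 to condition number 2. No larger constant is possible when $d\ge2$. Together, the two constructions give a Gaussian on which PCA is beaten for every $d<D$ with $D\ge3$.

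## 2. Stationary embeddings are weighted minimal submanifolds

**The objective.** Let $q=\mathcal N(0,I_d)$ and $p=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$ and $1\le d<D$. Write $A=\Sigma^{-1}$, $w(x)=e^{-x\cdot Ax/2}$ and $p=w/Z$. For a smooth injective immersion $\phi:\mathbb R^d\to\mathbb R^D$ with induced metric $g_{ij}=\partial_i\phi\cdot\partial_j\phi$, the objective of Vastola et al. is
$$J[\phi]=\int q\left[\tfrac12\log\det g+\log p(\phi)-\log q\right]dz .$$
It is to be maximized under the finiteness conditions
$$\mathbb E_q\sqrt{\det g}<\infty,\qquad \mathbb E_q|\phi|^2<\infty. \tag{1}$$

**Which maps should compete with PCA?** There are two cheap ways to beat PCA, and we exclude both. First, $J$ is unbounded over arbitrary maps, as $\phi(z)=(z,\sin kz)$ shows when $k\to\infty$. Second, the image of a solution can simply stop. For example, the unit circle with one point removed supports a solution for $\Sigma=I_2$.

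We therefore call $\phi$ a *stationary embedding* if it is a smooth injective immersion that solves the EL equations, satisfies (1), and is proper, meaning that $|\phi(z)|\to\infty$ as $|z|\to\infty$. The quantity of interest is
$$\Gamma_d(\Sigma)=\sup\{J[\phi]-J_{\rm PCA}:\ \phi\text{ is a stationary embedding}\}.$$

**The value of a solution is its log-mass.** The EL equations are $\sum_{i,j}\partial_i(q\,g^{ij}\partial_j\phi)=-qA\phi$. Put $\rho=q/\sqrt{\det g}$, and let $\vec H=\Delta_g\phi$ be the mean curvature vector of the image $\mathcal M$. The equations become $\vec H+\nabla\log\rho=-A\phi$. Their normal and tangential parts say that
$$\vec H=-(Ax)^\perp,\qquad w(\phi)\sqrt{\det g}=m\,q\quad\text{for a constant }m. \tag{2}$$
The second condition is the energy conservation law of Vastola et al. Integrating it identifies $m$ as the *mass* $\int_{\mathcal M}w$, which is thus finite. Since $J[\phi]=\log(m/Z)$, we obtain
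$$\boxed{\ J[\phi]-J_{\rm PCA}=\log\frac{\int_{\mathcal M}w}{\prod_{i\le d}\sqrt{2\pi\lambda_i}}\ } \tag{3}$$

**Adding dimensions.** The difference (3) is unchanged by rotating or rescaling the data. We may append an independent coordinate of variance $\lambda\ge\lambda_1$ and replace $\phi(z)$ by $(\sqrt\lambda\,z_0,\phi(z))$. We may also append one of variance at most $\lambda_D$ and replace $\phi$ by $(\phi,0)$. By (2), both operations preserve stationary embeddings and the value of (3).

## 3. In codimension two or more, PCA can lose by any margin

Only three variances matter for our main result. For $D\ge d+2$ and $\lambda_d>\lambda_{d+1}$, define $\epsilon>0$ and $b$ by
$$\lambda_d/\lambda_{d+1}=1+\epsilon,\qquad \lambda_d/\lambda_{d+2}=1+b\epsilon .$$

**Theorem 1.** *For every $b_0>3$ outside a countable set, and every odd $N$ that is large enough in terms of $b_0$, the following holds. If $D\ge d+2$, and $\epsilon>0$ and $|b-b_0|$ are small enough in terms of $N$ and $b_0$, there is a stationary embedding with*
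$$J[\phi]-J_{\rm PCA}=\log N+o(1)\qquad\text{as }(\epsilon,b)\to(0^+,b_0).$$
*In particular, $\Gamma_d(\Sigma)\to\infty$ in this limit.*

### 3.1 Weak anisotropy turns a curve into a chain of beads

Consider $d=1$, $D=3$ and $A=\operatorname{diag}(1,1+\epsilon,1+b\epsilon)$. For a curve $\gamma$ with arclength $s$ and unit tangent $T$, the first equation in (2) reads
$$T'=-(A\gamma)^\perp,\qquad\text{or equivalently}\qquad (wT)'=-wA\gamma. \tag{4}$$
When $\epsilon=0$, the angular momentum $L=w\,\gamma\times T$ is conserved. It tends to zero at infinity, so every proper solution is a line through the origin, and $\Gamma_1(I)=0$.

When $\epsilon>0$, a curve arriving from infinity acquires a little angular momentum as it crosses the data. This forces it to make a distant hairpin turn and cross again in a slightly different direction. Each crossing adds as much mass as the entire PCA line, to leading order. We need the angular momentum to cancel after $N$ crossings, so that the curve escapes, and we need the crossings to miss one another.

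The following recursion describes the process, in the spirit of the kick maps used for comets (Chirikov and Vecheslavov, 1989). Let $B=\operatorname{diag}(1,b)$. Starting from $u_1\in\mathbb R^2$ and $\tau_0=0$, put
$$\boxed{\ \tau_k=\tau_{k-1}-Bu_k\quad(k\le N),\qquad u_{k+1}=u_k+\frac{\tau_k}{|\tau_k|}\quad(k<N)\ } \tag{5}$$
Here $u_k$ is the rescaled slope of the $k$th crossing, and $\tau_k$ is the rescaled angular momentum after it. The same equations describe beads $u_k$ joined by unit rods with tensions $\tau_k$, in the force field $Bu$.

Write $\bar\tau_k=(\tau_{k-1}+\tau_k)/2$, and let $\wedge$ denote the determinant of two planar vectors. We call the chain *good* if:

- **(C1)** the first coordinates of $\tau_1,\dots,\tau_{N-1}$ are positive;
- **(C2)** $\tau_N=0$, and the map $u_1\mapsto\tau_N$ has an invertible derivative there;
- **(C3)** $(u_k-u_j)\wedge\big((-1)^k\bar\tau_k-(-1)^j\bar\tau_j\big)\ne0$ whenever $j\ne k$.

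Condition (C1) keeps the hairpins apart, (C2) lets the curve escape, and (C3) makes the crossings pairwise skew.

### 3.2 Good chains exist and yield exact solutions

**Proposition 2.** *There are numbers $b_n\to\infty$ such that, for $n\ge2$, a good chain with $N=2n+1$ beads exists for all $b\in(3,b_n)$ outside a discrete subset of that interval.*

**Proposition 3.** *Suppose a good chain with $N\ge3$ beads exists for $b_0>1$. For $(\epsilon,b)$ close to $(0,b_0)$ with $\epsilon>0$, there is a stationary embedding $\mathbb R\to\mathbb R^3$ for $A=\operatorname{diag}(1,1+\epsilon,1+b\epsilon)$ whose mass is $(N+o(1))\sqrt{2\pi}$.*

We prove these in Appendices A and B. They imply Theorem 1 as follows.

**The one-dimensional case.** Discard the union over $n$ of the exceptional sets in Proposition 2, which is countable. Each remaining $b_0>3$ admits good chains for all large odd $N$. Proposition 3 and (3) prove the theorem for $(d,D)=(1,3)$.

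**The general case.** Apply that case to the coordinates with variances $\lambda_d,\lambda_{d+1},\lambda_{d+2}$, rescaled so that $\lambda_d=1$. Then append the other coordinates as in Section 2. ∎

## 4. For graphs of codimension one, the threshold is condition number two

Skew crossings require two normal directions. With only one, we consider the most direct nonlinear correction to PCA. A *principal graph* is the graph of a smooth function defined on an entire top-$d$ principal subspace.

**Theorem 4.** *Let $D=d+1$.*

*(a) If $\lambda_1/\lambda_D\le2$, every principal graph that is the image of a stationary embedding is a top-$d$ principal subspace.*

*(b) If $d\ge2$, there are $\kappa_j\downarrow2$ and stationary embeddings $\phi_j$ for $\Sigma_j=\operatorname{diag}(1,\dots,1,1/\kappa_j)$, whose images are convex principal graphs, such that*
$$\liminf_{j\to\infty}\big(J[\phi_j]-J_{\rm PCA}\big)\ge\tfrac12\log(\pi/e)>0.072 .$$

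Part (a) compares the equations satisfied by the normal vector and the second fundamental form (Appendix C). The factor 2 arises because $A$ acts on both indices of the latter.

The surfaces in part (b) are increasingly deep bowls (Appendix D). Near the data, they approach the cylinder of radius 1. At condition number 2, this cylinder has $\sqrt{\pi/e}$ times the mass of the principal plane. The advantage over PCA therefore stays bounded away from zero as the examples approach the threshold.

## 5. Discussion

Solving the EL equations, even with injectivity, properness and the finiteness conditions, does not single out PCA. In codimension at least two, there is no bound of the form $J[\phi]\le J_{\rm PCA}+C$ that holds for all stationary embeddings and all covariances near the identity. For principal graphs of codimension one, flatness does hold up to condition number 2.

**Limitations.** The Gaussian in Theorem 1 depends on the desired margin, and we do not show that a single Gaussian has $\Gamma_d(\Sigma)=\infty$. The theorem does not cover $b_0\le3$ or the countably many excluded ratios. Theorem 4(a) concerns principal graphs only, and Theorem 4(b) gives a sequence of condition numbers. Our constructions do not address $(d,D)=(1,2)$. We do not claim that the solutions are local maxima of $J$.

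## Appendix A. Good chains exist

We prove Proposition 2 by constructing an analytic family of chains and checking the nonvanishing conditions at one end of it. Throughout, $N=2n+1$ with $n\ge2$, and $b\ge3$.

### A.1 A variational description

Given angles $\theta_1,\dots,\theta_{N-1}$, write $e_k=(c_k,s_k)=(\cos\theta_k,\sin\theta_k)$. Define beads by $u_{k+1}-u_k=e_k$ and $\sum u_k=0$, and put $\tau_k=-B(u_1+\dots+u_k)$. Then $\tau_0=\tau_N=0$ and $2\tau_k-\tau_{k-1}-\tau_{k+1}=Be_k$. Hence
$$\tau_k=\sum_jG_{kj}Be_j,\qquad G_{kj}=\frac{\min(k,j)\,(N-\max(k,j))}{N}>0 .$$
The function
$$\Phi(\theta)=\tfrac12\,(c\cdot Gc+b\,s\cdot Gs)$$
satisfies $\partial_k\Phi=e_k\wedge\tau_k$. At a critical point with all $|\theta_k|<\pi/2$, the vector $\tau_k$ is parallel to $e_k$, and both have positive first coordinate. Such a point gives a solution of (5) satisfying (C1) and $\tau_N=0$.

If the Hessian of $\Phi$ is invertible there, then (C2) holds. To see this, vary $u_1$ in (5). The resulting angles satisfy $\partial_k\Phi=-\frac kN\,e_k\wedge\tau_N$. A first-order variation with $\dot\tau_N=0$ thus has $\dot\theta=0$. It follows that $0=\dot\tau_N=-NB\dot u_1$, so the variation is zero.

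Call a vector *odd* if $\theta_{N-k}=-\theta_k$, and *even* if $\theta_{N-k}=\theta_k$. The function $\Phi$ is invariant under $\theta_k\mapsto-\theta_{N-k}$. Therefore critical points of its restriction to odd vectors are critical points of $\Phi$, and the Hessian at such a point splits into an odd block and an even block.

We will use the vectors $h_k=k(N-k)/2$ and $v_k=N-2k$. Taking second differences verifies that
$$G\mathbf 1=h,\qquad 3(Gv)_k=h_kv_k. \tag{6}$$

### A.2 The odd problem is concave

Take $\theta$ odd, with $\theta_k\in[0,\pi/2]$ for $k\le n$, and set $\sigma_k=s_k^2$. On $[0,1]^n$, the function $\Phi$ becomes
$$\Psi(\sigma)=\sum_{k,j\le n}\Big(G^+_{kj}\sqrt{(1-\sigma_k)(1-\sigma_j)}+b\,G^-_{kj}\sqrt{\sigma_k\sigma_j}\Big),$$
where $G^\pm_{kj}=G_{kj}\pm G_{k,N-j}$. Explicitly,
$$G^+_{kj}=\min(k,j),\qquad G^-_{kj}=\frac{\min(k,j)\,(N-2\max(k,j))}N>0 .$$

The second derivative of $\sqrt{xy}$ along a line is $-\frac14\sqrt{xy}\,(\dot x/x-\dot y/y)^2$. So $\Psi$ is concave. At an interior point, a null vector of its Hessian must be proportional to both $\sigma$ and $\mathbf 1-\sigma$, which forces $\sigma$ to be constant. A constant interior critical point would require $G^+\mathbf 1=bG^-\mathbf 1$. Applying $\xi\mapsto2\xi_1-\xi_2$ to both sides would give $b=1$. Thus every interior critical point is nondegenerate and is the unique maximizer.

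A point with $\sigma_k=0<\sigma_j$ is not a maximizer, since raising $\sigma_k$ to $t$ gains order $\sqrt t$ and loses $O(t)$. The same reasoning excludes $\sigma_k=1>\sigma_j$. Only two boundary points remain.

*The point $\sigma=0$.* Taking $s=tv$ and using (6) changes $\Psi$ by $(b-3)\,t^2\,v\cdot G^-v+O(t^4)$. This is positive for $b>3$ and small $t$.

*The point $\sigma=\mathbf 1$.* Let $\xi_k=1/(N-2k)$ for $n/2\le k\le n$, and $\xi_k=0$ otherwise. Put $b_n=\sum\xi_k=1+\frac13+\frac15+\cdots$, a finite sum that tends to infinity with $n$. We have $G^+_{kj}\ge n/2$ on the support of $\xi$, and $(G^-\mathbf 1)_k\le n(N-2k)/2$. Taking $c=t\xi$ changes $\Psi$ by
$$t^2\Big(\xi\cdot G^+\xi-b\sum_k(G^-\mathbf 1)_k\,\xi_k^2\Big)+O(t^4)\ \ge\ \tfrac n2\,b_n(b_n-b)\,t^2+O(t^4).$$
This is positive for $b<b_n$ and small $t$.

For $3<b<b_n$, the maximizer is therefore interior. It defines a critical point $\theta(b)$ of $\Phi$ whose odd Hessian block is invertible. By the implicit function theorem, $\theta(b)$ is real analytic on $(3,b_n)$.

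### A.3 The limit $b\downarrow3$

At $b=3$, insert the inequalities
$$c_kc_j\le1-\tfrac12(\sigma_k+\sigma_j),\qquad 2s_ks_j\le\sigma_k\frac{v_j}{v_k}+\sigma_j\frac{v_k}{v_j}$$
into $\Psi$. By (6), they give $\Psi(\sigma)\le\Psi(0)$. Equality requires $(s_k)_{k\le n}$ to be both constant and proportional to $v$, hence zero. So $0$ is the unique maximizer at $b=3$, and compactness gives $\theta(b)\to0$ as $b\downarrow3$.

The Hessian of $\Phi$ at $(\theta,b)=(0,3)$ is $3G-\operatorname{diag}(h)$. A vector $\xi$ in its kernel satisfies
$$2h_k\xi_k-h_{k-1}\xi_{k-1}-h_{k+1}\xi_{k+1}=3\xi_k,$$
with $h_0=0$, and so is determined by $\xi_1$. The kernel is thus spanned by the odd vector $v$. Consequently the even block is invertible for $b$ near 3, and (C2) holds there. Dividing $\nabla\Phi=0$ by $|\theta|$ also shows that
$$\theta(b)=t\,(v+o(1)),\qquad t=|\theta(b)|/|v|\to0^+ .$$

To check (C3), relabel the beads by $i=k-n-1\in\{-n,\dots,n\}$, and put $a=n(n+1)$. The two links at bead $i$ sit at $\mu=i\pm\frac12$, where $v=-2\mu$ and $h=\frac12(N^2/4-\mu^2)$. Their tensions are $h\,(1+o(1),\,-2t\mu+o(t))$. This includes the zero tensions at the two ends. Hence
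$$u_i-u_j=(i-j)\big(1+o(1),\,-t(i+j)+o(t)\big),\qquad \bar\tau_i=\tfrac12\big(\ell_i+o(1),\,-tW_i+o(t)\big),$$
where $\ell_i=a-i^2$ and $W_i=(2a-1)i-2i^3$. It follows that
$$(u_i-u_j)\wedge(\bar\tau_i\mp\bar\tau_j)=-\tfrac t2(i-j)E_\mp+o(t),$$
with $E_\mp=(W_i\mp W_j)-(i+j)(\ell_i\mp\ell_j)$. Both expressions factor:
$$E_-=(i-j)(2a-1-i^2-j^2),\qquad E_+=-(i+j)\big(1+(i-j)^2\big).$$
For distinct $i,j$ of equal parity, (C3) involves $E_-$, which is nonzero because $i^2+j^2\le2n^2<2a-1$. For opposite parity it involves $E_+$, which is nonzero because $i+j$ is odd.

The Hessian determinant and the finitely many expressions in (C3) are thus analytic functions on $(3,b_n)$ that are nonzero near 3. Their zeros form a discrete subset of the interval, which proves Proposition 2. ∎

## Appendix B. From good chains to embedded curves

We prove Proposition 3 by following a solution of (4) through rays, crossings and hairpins. All estimates refer to $(\epsilon,b)\to(0^+,b_0)$, with the chain fixed. Put
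$$K=\sqrt{\log(1/\epsilon)},\qquad \delta=\frac{\pi}{2K^2},\qquad \eta=\sqrt{2\pi}\,\epsilon\delta .$$
The symbol $\mathcal E$ denotes any quantity of size $O(\sqrt\epsilon\,K^C)$ for a constant $C$. Such a quantity is smaller than every power of $\delta$.

Let $r=|\gamma|$ and $\omega=\gamma/r$, and let $\alpha\in[0,\pi]$ be the angle between $T$ and $\omega$. We always have $w\le e^{-r^2/2}$, and $w=(1+\mathcal E)e^{-r^2/2}$ when $r\le2K$. The definitions and (4) give
$$r'=\cos\alpha,\qquad |\omega'|=\frac{\sin\alpha}r,\qquad |L|=wr\sin\alpha,$$
$$|L'|\le C\epsilon wr^2,\qquad |T'|\le \frac{|L|}w+C\epsilon r. \tag{7}$$

Write $\gamma=(x,\zeta)\in\mathbb R\times\mathbb R^2$. Define $\Lambda=w(x\zeta'-\zeta x')$ and, where $x\ne0$, the slope $U=\zeta/x$. Then
$$\Lambda'=-\epsilon\,wxB\zeta,\qquad U'=\frac{\Lambda}{wx^2},\qquad L=(U\wedge\Lambda,\,-\Lambda_2,\,\Lambda_1). \tag{8}$$

### B.1 Rays to infinity

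**Lemma 5.** *To each $P$ with $|P|=K$ one can assign a solution of (4) on $[0,\infty)$, the ray from $P$, on which $r'\ge\frac12$ and $\sin\alpha\le C\epsilon$. Its initial tangent is continuous in $P$, and its mass is $\mathcal E$. Rays from distinct points are disjoint.*

*Proof.* Any solution of $\dot\psi=\xi/|\xi|^2$, $\dot\xi=\xi-A\psi$ traces a solution of (4) with $T=\xi/|\xi|$. This is the momentum system of Vastola et al. for an exponential prior.

The truncation $F(\xi)=\xi/\max(|\xi|^2,K^2/4)$ is bounded by $2/K$ and has Lipschitz constant $4/K^2$. For any $|P|\ge K$, consider
$$\psi(t)=P+\int_0^tF(\xi(t'))\,dt',\qquad \xi(t)=\int_0^\infty e^{-t'}A\psi(t+t')\,dt' .$$
In the norm $\sup_{t\ge0}e^{-t/2}|\psi(t)|$, this is a fixed-point problem with Lipschitz constant at most $16\|A\|/K^2<1$. It has a unique solution, which depends continuously on $P$.

We have $\dot\xi=\xi-A\psi$, and $|\dot\psi|\le2/K$ gives $|\xi-A\psi|\le2\|A\|/K$. Wherever $|\psi|\ge K$, it follows that $|\xi-\psi|=o(|\psi|)$. There the truncation is inactive, $\alpha=o(1)$, and $\frac d{dt}|\psi|^2=2+o(1)$. So $|\psi|$ increases to infinity and these statements hold for all $t$.

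In arclength, $(wr)'\le-wr^2/2$, so $\int_s^\infty wr^2\le2wr$. This bounds the mass. Since $L\to0$ at infinity, (7) also gives $|L|\le C\epsilon wr$, that is, $\sin\alpha\le C\epsilon$.

Finally, a time shift of a fixed point is the fixed point for its new starting position. Two rays that meet therefore have the same tangent at the meeting point. Following (4) backward to the sphere $r=K$ shows that they start at the same point. ∎

### B.2 Crossings

**Lemma 6.** *Suppose that at $s=0$ we have $r=K$, $r'<0$, $|L|\le\epsilon$ and $U=O(\delta)$. Then the curve next meets $r=K$ transversally, at $s_1=2K+\mathcal E$. On $[0,s_1]$,*
$$T=-\omega(0)+\mathcal E,\qquad \gamma=(K-s)\,\omega(0)+\mathcal E,$$
$$\Lambda(s)=\Lambda(0)-\epsilon BU(0)\int_{-K}^{s-K}t^2e^{-t^2/2}\,dt+o(\epsilon\delta).$$
*The mass of this arc is $\sqrt{2\pi}+o(1)$.*

*Proof.* While $r\le K$ and $s\le3K$, we have $w\ge\sqrt\epsilon/2$. Then (7) gives $|L|\le C\epsilon K^3$ and $T'=\mathcal E$. Also $\sin\alpha(0)=\mathcal E$. Integrating proves the estimates for $T$ and $\gamma$ on this interval. They show that the curve enters the ball and first leaves it at $2K+\mathcal E$, with $r'=1+\mathcal E$.

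Along the arc,
$$w=e^{-(K-s)^2/2}+\mathcal E,\qquad x\zeta=(K-s)^2\frac{U(0)}{1+|U(0)|^2}+\mathcal E .$$
Integrating $w$ and the first equation in (8) gives the remaining claims. ∎

### B.3 Hairpins

**Lemma 7.** *Suppose that at $s=0$ we have $r=K$, $r'>0$, $U=O(\delta)$, and $|\Lambda|/(\epsilon\delta)$ lies between two positive constants. Then the curve first returns to $r=K$ transversally, at $s_1=O(K)$. On $[0,s_1]$ we have $r\le2K$, $x\ne0$ and $\Lambda=\Lambda(0)+\epsilon\mathcal E$. The slope $U$ traces a path of length $(1+o(1))\delta$, whose unit tangent is $\Lambda(0)/|\Lambda(0)|+o(1)$. The mass of this arc is $\mathcal E$.*

*Proof.* Work on the maximal interval $(0,s_1)$ on which $r>K$ and $|L-L(0)|<|L(0)|/2$. There $|L|$ is comparable to $\epsilon\delta$. The inequality $re^{-r^2/2}\ge|L|$ forces $r\le2K$. Since $w\le\sqrt\epsilon$, we also have $r\sin\alpha\ge c\delta\sqrt\epsilon$ for a constant $c>0$. Differentiating $\cos\alpha=T\cdot\omega$ gives
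$$\alpha'=(r-1/r)\sin\alpha+O(\epsilon r)=(1+o(1))\,r\sin\alpha. \tag{9}$$

Thus $\log\tan(\alpha/2)$ increases at rate at least $K/2$. Its absolute value is at most $\log(2/\sin\alpha)=O(K^2)$, so $s_1=O(K)$. The mass is therefore $\mathcal E$, and (7) gives $L-L(0)=\epsilon\mathcal E$. The interval must then end with $r=K$. At both ends $\sin\alpha=\mathcal E$, so $\alpha$ increases from $o(1)$ to $\pi-o(1)$, and the return is transversal.

By (9), the length of the path traced by $\omega$ is $(1+o(1))\int r^{-2}\,d\alpha$. Where $\sin\alpha\ge1/K$, taking logarithms in $w=|L|/(r\sin\alpha)$ gives $r^2=2K^2+O(\log K)$. The other values of $\alpha$ have measure $O(1/K)$, and $r\ge K$ there. The length is therefore
$$(1+o(1))\frac{\pi}{2K^2}=(1+o(1))\,\delta .$$

In particular, $x\neq0$ and $U=O(\delta)$ throughout. By (8), $U'$ points along $\Lambda$, and $|U'|=(1+o(1))|L|/(wr^2)=(1+o(1))|\omega'|$. ∎

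### B.4 The curve escapes after $N$ crossings

Run (5) with $b=b_0$, and let $u_1$ range over a small closed disc centered at the first bead of the good chain. Choose the disc so that (C1) and (C3) hold throughout it, and so that $\tau_N$ is nonzero on its boundary with winding number $\pm1$. The last requirement can be met by (C2).

Let $P$ be the point with $r=K$, $x<0$ and $U=\delta u_1$. Traverse the ray from $P$ backward, and continue the solution into the ball. At $P$ we have $\Lambda=\epsilon\mathcal E=o(\eta)$.

Apply Lemmas 6 and 7 alternately. By induction on $k\le N$, uniformly on the disc, the $k$th crossing has these properties:

- at both of its ends, $U=\delta(u_k+o(1))$;
- along it, $x'=(-1)^{k-1}+o(1)$ and $\zeta'/x'=\delta(u_k+o(1))$;
- at its exit, $\Lambda=\eta(\tau_k+o(1))$.

The lower bound on $|\Lambda|$ needed for each of the $N-1$ hairpins comes from (C1).

Let $Q$ be the exit point of the $N$th crossing. Let $\Lambda_Q$ be the initial value of $\Lambda$ on the ray from $Q$, so that $\Lambda_Q=o(\eta)$. The mismatch $(\Lambda-\Lambda_Q)/\eta$ at $Q$ is continuous in $u_1$, by Lemma 5 and transversality. It converges uniformly to $\tau_N(u_1)$. Its winding number is thus eventually $\pm1$, so it vanishes somewhere in the disc.

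At such a zero, (8) shows that the curve and the ray have the same $L$ at $Q$. Both unit tangents point outward, so they agree. The curve therefore continues along the ray from $Q$. It is proper, and its mass is $(N+o(1))\sqrt{2\pi}$.

### B.5 The curve has no self-intersections

**Outside the ball.** Number the incoming ray $0$, the hairpins $1,\dots,N-1$, and the outgoing ray $N$. Let $y_k$ be the first coordinate of $u_k$, with $y_0=y_1$ and $y_{N+1}=y_N$. By (C1), $y_1<\dots<y_N$.

Each piece is injective, since $r$ is monotone on a ray and the first coordinate of $U$ increases on a hairpin. The slopes at $P$ and $Q$ differ, so the two rays are disjoint by Lemma 5.

Any other intersection involves a hairpin, and so has $r\le2K$. In this region $\omega$ changes by only $O(\epsilon)$ along a ray. Hence, on piece $k$, the sign of $x$ is $(-1)^{k-1}$, and the first coordinate of $U/\delta$ is within $o(1)$ of $[y_k,y_{k+1}]$. Pieces with the same sign of $x$ have indices differing by at least 2. Their intervals are a positive distance apart, so these pieces do not meet.

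**Inside the ball.** Each crossing is injective because $x$ is monotone on it. Suppose crossings $j\ne k$ share a point. That point lies within $\mathcal E$ of two lines through the origin, which meet at an angle comparable to $\delta$. It is therefore within $\mathcal E$ of the origin.

At this point $w=1+o(1)$. Lemma 6 gives $\Lambda=\eta(\bar\tau_k+o(1))$ on crossing $k$, and likewise on crossing $j$. Subtract the identity
$$\frac{\Lambda}{wx'}=x\,\frac{\zeta'}{x'}-\zeta$$
for one crossing from the same identity for the other. Since $x$ and $\zeta$ agree, the difference of the vectors $\Lambda/(wx')$ is a scalar multiple of the difference of the vectors $\zeta'/x'$. Taking their determinant and dividing by $\eta\delta$ gives
$$(u_k-u_j)\wedge\big((-1)^k\bar\tau_k-(-1)^j\bar\tau_j\big)=o(1).$$
This contradicts (C3), which holds uniformly on the disc.

### B.6 The finiteness conditions hold

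Let $m$ be the mass. Define a diffeomorphism $s(z)$ by $\int_{-\infty}^{s(z)}w=m\int_{-\infty}^zq$. Then $\phi(z)=\gamma(s(z))$ satisfies both equations in (2).

On each ray, $r$ grows at least linearly in arclength, so $w\le Ce^{-cs^2}$ for constants depending on the curve. Hence $\mathbb E_q|\phi|^2=m^{-1}\int r^2w\,ds<\infty$.

Also, $\mathbb E_q|\phi'|=\int q(z(s))\,ds$. We have $q(z)^2\le C\int_{|z|}^\infty q$, and the last integral is $m^{-1}$ times the mass of a tail of the curve. It decays faster than exponentially in $|s|$, so $\mathbb E_q|\phi'|<\infty$. This proves Proposition 3. ∎

## Appendix C. Principal graphs are flat up to condition number two

We prove Theorem 4(a) by adapting the isotropic eigenfunction identities of Colding and Minicozzi (2012). Simons identities for general weights appear in Cheng et al. (2013); we derive the case we need.

Take $A=\operatorname{diag}(a_1,\dots,a_D)$ with $a_1\le\dots\le a_D\le2a_1$. Let $\mathcal M$ be the graph $x_D=u(x_1,\dots,x_d)$. Write $\nu$ for its upward unit normal, $S=\nabla\nu$ for its shape operator, and $A_0$ for the tangential block of $A$. Equation (2) says that $H:=\operatorname{tr}S=Ax\cdot\nu$.

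**Two identities.** Put $f=\frac12x\cdot Ax$. Differentiating $H$ and using the Codazzi equation gives
$$\nabla H=(A\nu)^{\rm tan}+S\nabla f,$$
$$\nabla^2H=\nabla_{\nabla f}S+A_0S+SA_0-(\nu\cdot A\nu)S-HS^2 .$$
Combine these with the classical identities $\Delta\nu=\nabla H-|S|^2\nu$ and $\Delta S=\nabla^2H+HS^2-|S|^2S$. For $\mathcal L=\Delta-\nabla_{\nabla f}+|S|^2+\nu\cdot A\nu$, we obtain
$$\mathcal L\nu_D=a_D\nu_D,\qquad \mathcal LS=A_0S+SA_0. \tag{10}$$

**Integrability.** Choose compactly supported cutoffs $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. Multiplying the first identity in (10) by $w\chi^2/\nu_D$ and integrating by parts gives
$$\int w\chi^2\big(|S|^2+\nu\cdot A\nu-a_D\big)\le\int w|\nabla\chi|^2 .$$
The mass is finite, so $\int w|S|^2<\infty$.

**Rigidity.** By (10), the tensor $R=S/\nu_D$ satisfies
$$\operatorname{div}(w\nu_D^2\nabla R)=w\nu_D^2\,(A_0R+RA_0-a_DR).$$
Pair this equation with $\chi^2R$, integrate by parts, and apply Young's inequality. For a tangent orthonormal frame $X_1,\dots,X_d$, the result is
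$$\int w\nu_D^2\chi^2\Big(\tfrac12|\nabla R|^2+\sum_iRX_i\cdot(2A-a_DI)RX_i\Big)\le2\int w|S|^2|\nabla\chi|^2\longrightarrow0 .$$
The matrix $2A-a_DI$ is positive semidefinite, so the range of $S$ lies in its kernel. Vectors in that kernel have last coordinate zero. Hence $\nabla\nu_D=0$, and the Euclidean gradient $Du$ has constant length.

Differentiating $|Du|^2$ twice shows that the Hessian $Y$ of $u$ obeys $\dot Y=-Y^2$ along the flow of $Du$. This flow is complete, and a symmetric solution of that equation defined for all real times is zero. So $\mathcal M$ is a hyperplane.

Finally, $Ax\cdot\nu=0$ on $\mathcal M$. Thus $\mathcal M$ contains the origin and $\nu$ is an eigenvector of $A$. Its eigenvalue is $a_D$ because $\nu_D>0$. ∎

## Appendix D. Convex graphs beat PCA just above condition number two

By Section 2, it suffices to prove Theorem 4(b) for $d=2$. Take $A=\operatorname{diag}(1,1,\kappa)$ with $1\le\kappa\le3$, and let $r$ now denote distance from the third axis. A surface of revolution $y=u(r)$ satisfies the first equation in (2) when
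$$(\arctan u')'=(r-1/r)\,u'-\kappa u. \tag{11}$$

Impose $u(0)=-h<0$ and $u'(0)=0$. With $\theta=\arctan u'$, the problem has the integral form
$$r\sin\theta=\int_0^rt\,(t\sin\theta-\kappa u\cos\theta)\,dt,\qquad u=-h+\int_0^r\tan\theta\,dt .$$
Contraction on a short interval gives a unique solution, continuous in $\kappa$, with $u''(0)=\kappa h/2>0$. The surface is smooth on the axis by elliptic regularity. Let $[0,r_*)$ be the maximal interval of existence.

### D.1 Two open alternatives

For fixed $h$, let $\mathcal I$ be the set of $\kappa$ for which $u''<0$ somewhere. It is relatively open. Let $\mathcal V$ be the set of $\kappa$ for which $u$ is convex and $r_*<\infty$. We claim that $\mathcal V$ is also relatively open, and that $1\notin\mathcal I$.

Use dots for derivatives in the arclength of the profile. Then
$$\dot r=\cos\theta,\qquad\dot y=\sin\theta,\qquad\dot\theta=(r-1/r)\sin\theta-\kappa y\cos\theta, \tag{12}$$
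and differentiation gives
$$\frac d{ds}(rw\dot\theta)=rw\,(1+r^{-2}-\kappa)\sin\theta\cos\theta .$$
While $0<\theta<\pi/2$, the quantity $rw\dot\theta$ first increases from zero, and then possibly decreases strictly. It increases at least until $r^2=1/2$, and it never decreases when $\kappa=1$. Hence $1\notin\mathcal I$. Moreover, a zero of $\dot\theta$ on the graph would be followed by negative values, so $\dot\theta>0$ on every convex solution.

Now let $\kappa\in\mathcal V$, so that $u'\to\infty$ at $r_*$. Suppose that $y\to\infty$ as well. By (12),
$$(r-1/r)\,\dot y/y=\dot\theta/y+\kappa\dot r,$$
and the right side is integrable at infinity. This forces $r_*=1$. But $r<1$ and $y>0$ give $\dot\theta<0$, a contradiction.

The profile therefore reaches a vertical tangent at a finite point. There $\dot\theta>0$: otherwise $r=1$, and uniqueness for (12) would make the surface a cylinder. So $\theta$ crosses $\pi/2$ transversally, with $\dot\theta>0$ up to the crossing. This persists under small changes in $\kappa$, which proves the claim.

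### D.2 Deep solutions lose convexity above two

If $u$ is convex, then for $r<1$ equation (11) gives
$$0\le u'\le\frac{-\kappa ru}{1-r^2}\le\frac{\kappa hr}{1-r^2}.$$
Consequently $r_*\ge1$, and integration gives
$$u(r)\le-h(1-r^2)^{\kappa/2}\qquad(r<1). \tag{13}$$

Fix $\beta\in(2,3)$. Suppose the solutions with $\kappa=\beta$ were convex along a sequence $h\to\infty$. A subsequence of $u/h$ would converge locally uniformly on $[0,1)$ to a convex function $V$ with $V(0)=-1$.

Divide (11) by $h$. Its left side tends to zero as a distribution, because $\arctan$ is bounded. Hence $(r-1/r)V'=\beta V$, and $V=-(1-r^2)^{\beta/2}$. This function is not convex, since $V'$ is positive on $(0,1)$ and tends to zero at 1.

Thus $\beta\in\mathcal I$ for all large $h$, while $1\notin\mathcal I$. The disjoint open sets $\mathcal I$ and $\mathcal V$ cannot cover $[1,\beta]$. Some $\kappa\in[1,\beta)$ therefore gives a convex, nonflat solution on all of $\mathbb R^2$.

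### D.3 Parameterization and mass

On this solution, the profile arclength satisfies $r\le s\le r+y+h$. Hence $w\le Ce^{-cs^2}$, and the mass and second moment are finite. Let $\mu(s)$ be the fraction of the mass beyond arclength $s$.

Map the latent circle of radius $|z|$, preserving angles, to the circle on the surface with $\mu(s)=e^{-|z|^2/2}$. Near the axis, $-2\log\mu$ is $r^2$ times a positive smooth even function of $r$, so this map is a smooth embedding. It satisfies (2), and
$$\mathbb E_q\sqrt{\det g}=\int_0^\infty\mu(s)\,r\,ds<\infty .$$
It is thus a stationary embedding, and Theorem 4(a) forces $\kappa>2$.

Letting $\beta\downarrow2$ gives solutions $u_j$ with $h_j\to\infty$ and, after passing to a subsequence, $\kappa_j\downarrow2$. By (13), $u_j(r)\to-\infty$ for each $r<1$.

For each $r_1>1$, we claim that $u_j(r_1)\to+\infty$. Otherwise $u_j\le C$ on $[0,r_1]$ along a subsequence. Fix $r_0\in(1,r_1)$, and consider a point of $[r_0,r_1]$.

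- If $u_j\le-h_j/2$, the right side of (11) is at least $h_j$.
- If $u_j>-h_j/2$, convexity gives $u_j'\ge h_j/(2r)$, and the right side is at least $(1-r_0^{-2})h_j/2-3C$.

So the right side of (11) tends to infinity uniformly on $[r_0,r_1]$. Its integral is at most $\pi/2$, a contradiction.

It follows that the radius $\varrho_j(y)$ at any fixed height $y$ tends to 1. Since $ds\ge dy$, Fatou's lemma gives
$$\liminf_j m_j\ \ge\ \liminf_j\,2\pi\int_{-h_j}^\infty\varrho_j\,e^{-\varrho_j^2/2-\kappa_jy^2/2}\,dy\ \ge\ 2\pi\sqrt{\pi/e}.$$
The principal plane has mass $2\pi$, so (3) proves Theorem 4(b). ∎
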